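# Recovering Unobserved Versions of a Treatment from Substitution Patterns and Informative Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recorded treatment often pools versions that the researcher never sees. I show that instruments which move people between versions can reveal who received which one. The choice restriction, net substitution, requires one instrument function per version and says that some unknown combination of these draws people toward each option. It allows selection on unobservables and heterogeneous effects. If the outcome vector determines the version through some unknown rule, that rule and the number of versions are identified. A three-measurement condition gives a corresponding result for overlapping outcomes. If the best rule in a given class has a sufficiently small error rate, an estimator that sees no labels attains that rate up to a multiplicative factor and a sampling term, given lower bounds on substitution strength and version shares. The dependence of both terms on substitution strength is optimal. Under rank similarity and overlap, the outcome distribution of every version is identified. In a linear random utility model with known coefficients, active margins and version-revealing outcomes, the largest number of versions that $K$ instruments can be guaranteed to sort is $2^K$.

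## 1 Introduction

Data sets routinely record that a treatment occurred without recording its content. College attendance pools majors and institutions, job training pools curricula, and hospital admission pools procedures. Suppose that college attendees fall into groups with very different lifecycle outcomes. The groups may be different kinds of students, or similar students who received different kinds of college. A statistical model can find the groups, but it cannot say which explanation applies.

Harris (2022) studies instrumental variables (IV) in this setting. He shows that IV estimands average the effects of unobserved component treatments, with weights that can be negative when instruments move people between components. His factor-augmented model uses many outcomes to let such instruments contribute to estimation. It assumes constant effects and a known number of components, and it identifies instrument-specific mixtures of their effects. He closes by calling for methods that distinguish heterogeneous effects from heterogeneous treatments.

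This paper gives such a method. I regress the instruments on the outcomes and call the fitted value an individual's *response vector*. Suppose there are $L$ components and that outcomes reveal the component through some unknown rule. Under a net substitution condition,

> $L+1$ individuals are in $L+1$ different treatment states if and only if a strictly positive combination of their response vectors is zero.

Individuals in the same state may have very different outcomes and response vectors. The researcher need not know which instrument favors which component, and every instrument may violate Harris's monotonicity conditions.

Theorem 1 uses this fact to identify the components. Theorem 2, the main result, replaces exact revelation with a small error rate and gives a finite-sample guarantee. It compares a rule learned from instruments alone to the best rule available to someone who observes the components. Theorem 3 gives lower bounds. Theorem 4 identifies component effects under rank similarity and overlap. Theorem 5 characterizes when a linear choice model with known coefficients can sort more components than there are instruments.

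The closest earlier idea is that of Roberts, Mani, Garg and Lipton (2022), who discover classes by predicting an observation's domain from its features. Their reverse regression is the one I use. They assume that the feature distribution within a class does not vary with the domain. The same invariance underlies work on mixtures with excluded variables (Henry, Kitamura and Salanié, 2014) and on hidden treatments with proxies (Hu, 2008; Zhou and Tchetgen Tchetgen, 2026). It generally fails under self-selection, because an instrument changes who takes each treatment (see Ura, 2018). I replace it with inequalities derived from a choice model. In exchange, I require more informative outcomes than the anchor regions of Roberts et al.

Lee and Salanié (2018) allow coarsened choices when selection thresholds are known or separately identified. Heiler and Knaus (2021) separate effect heterogeneity from treatment heterogeneity when versions are observed. Tsao, Muandet, Eberhardt and Perković (2026) study when IV estimands for aggregate treatments have a causal interpretation. To my knowledge, none of this work recovers individuals' unrecorded, endogenously chosen versions from substitution inequalities.

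Section 2 presents the model and the substitution condition. Section 3 identifies and estimates the components. Section 4 turns to their effects, and Section 5 to the case of more components than instruments. Section 6 concludes.

## 2 Instrument Responses under Unobserved Treatment Heterogeneity

### 2.1 Potential Outcomes

At instrument value $z$, an individual chooses $C(z)\in\{0,1,\dots,L\}$, where $0$ is the untreated state. Write $D_\ell(z)=I(C(z)=\ell)$, and let $Y(\ell)\in\mathbb R^J$ be the potential outcome vector in state $\ell$. The realized state $C=C(Z)$ is unobserved. We observe $Z$ and $W=(Y,D)$, where $Y=Y(C)$ and $D=I(C>0)$.

**Condition 1 (Independence and Exclusion).** *$Z$ is independent of $(Y(0),\dots,Y(L),C(\cdot))$.*

Harris's uniform unordered monotonicity requires that, for each pair $z,z'$, the differences $D_\ell(z)-D_\ell(z')$ have the same weak sign for all individuals and all $\ell\ge1$. It makes the IV estimand interpretable. It also leaves the components completely unidentified.

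**Proposition 1.** *Let Condition 1 and uniform unordered monotonicity hold. For any partition of $\mathbb R^J$ into nonempty Borel sets $B_1,\dots,B_M$, there is an observationally equivalent model satisfying both conditions in which a treated individual receives component $k$ exactly when $Y\in B_k$.*

*Proof.* An individual who chose $\ell\ge1$ at $z$ and a different $m\ge1$ at $z'$ would violate monotonicity. Each individual therefore has at most one treated outcome $Y^\circ$ across instrument values. Whenever she is treated, assign her the component $k$ with $Y^\circ\in B_k$, and set $Y(k)=Y^\circ$. Give all remaining treated potential outcomes fixed values in their respective sets. Observables and both conditions are preserved. ∎

Information about components must therefore come from instruments that move people between them.

### 2.2 Net Substitution

The researcher chooses a vector $\psi=\psi(Z)\in\mathbb R^K$ of instrument functions, with $\mathbb E\psi=0$ and $\|\psi\|_\infty\le1$. These may be $K$ demeaned instruments or $K$ functions of a single instrument.

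A *frame of order $M$* is a list $v_0,\dots,v_M\in\mathbb R^K$ with $\sum_m v_m=0$ and $\|v_m\|_1\le1$. A vector $r$ has *class $\ell$* for the frame if $v_m'r<0$ for all $m\ne\ell$.

The next condition involves a conditioning variable $S$. I take $S=W$ except under Condition 4 below, where $S$ may be latent ability.

**Condition 2 (Net Substitution).** *Every state has positive probability. The response vector $r=\mathbb E[\psi\mid S,C]$ lies almost surely in a subspace of dimension $L$. There is a frame of order $L$ for which $r$ has class $C$ almost surely.*

The condition has *strength* $\kappa\in(0,1]$ if $v_m'r\le-\kappa$ whenever $C\neq m$. The frame and the subspace are unknown. The subspace requirement is automatic when $K=L$.

For interpretation, Condition 1 gives

$$
\mathbb E[v_m'\psi\, I(Y\in A,C=\ell)]=\mathbb E\Big[I(Y(\ell)\in A)\int v_m'\psi(z)D_\ell(z)\,dF_Z(z)\Big].
$$

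Thus the contrast $v_m'\psi$ acts like an encouragement to choose $m$. On net, it draws people of every outcome profile out of every other state. The sizes of these flows may depend on potential outcomes.

Condition 2 is weaker than within-class invariance combined with the usual rank condition. Under those assumptions, $r$ takes one value $r_\ell$ per state, and the only linear relation is $\sum_\ell\Pr(C=\ell)r_\ell=0$. Solving $v_m'r_\ell=I(\ell=m)-\Pr(C=m)$ within the span of the $r_\ell$ and rescaling gives a frame.

### 2.3 Net Substitution in a Choice Model

Consider the choice model used by Harris, in which $C(z)$ maximizes

$$
U_\ell+\mu_\ell(z),\qquad U_0=\mu_0=0. \tag{1}
$$

Assume that $U=(U_1,\dots,U_L)$ has a density and that $S=S(C)$, with $(U,S(0),\dots,S(L))$ independent of $Z$. I treat two cases.

*Continuous instruments.* Let $\mu_\ell(z)=\gamma_\ell'z$, with $\gamma_0=0,\gamma_1,\dots,\gamma_L\in\mathbb R^K$ distinct. Let $Z$ have a density $f_Z$ bounded away from zero on a ball. Choose a nonzero, continuously differentiable $\omega\ge0$ supported inside that ball. Set $\psi=-\nabla\omega/f_Z$, scaled so that $\|\psi\|_\infty\le1$. This is the integration-by-parts device of Stoker (1986).

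Let $R_\ell(u)$ be the polyhedron of instrument values at which tastes $u$ lead to $\ell$, and define

$$
a_{\ell m}(u)=\|\gamma_\ell-\gamma_m\|_2^{-1}\int_{R_\ell(u)\cap R_m(u)}\omega\,d\mathcal H^{K-1},
$$

where $\mathcal H^{K-1}$ is surface measure. I say that *margins are active* if $\mathbb E[a_{\ell m}(U)\mid S(\ell)]>0$ almost surely for all $\ell\ne m$. Full support of $U$ given $S(\ell)$ suffices. Indeed, $a_{\ell m}>0$ near any $u$ at which $\ell$ and $m$ tie, strictly ahead of all other options, at a point where $\omega>0$.

*Arbitrary instruments.* Let $K=L$ and let $\mathbb E[\psi\,(\mu_1(Z),\dots,\mu_L(Z))]$ be nonsingular. Define linear combinations $w_m$ of $\psi$ by $\mathbb E[w_m\mu_k(Z)]=I(k=m)$ for $k,m\ge1$, and set $w_0=-\sum_{m\ge1}w_m$. For $\nu\in\mathbb R^{L+1}$, let $q_\ell(\nu\mid s)$ be the probability that $\ell$ maximizes $U_k+\nu_k$, given $S(\ell)=s$.

**Proposition 2.** *Condition 2 holds in each of the following cases.*

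*(a) In the continuous case, $\gamma_1,\dots,\gamma_L$ are linearly independent and margins are active.*

*(b) In the arbitrary case, every $q_\ell(\cdot\mid s)$ is twice continuously differentiable with Hessian norm at most $B$. At some $\nu^*$, its partial derivatives in the coordinates $m\ne\ell$ are at most $-c<0$. Finally, $B\,\mathbb E[|w_m|\,\|\mu(Z)-\nu^*\|_2^2]<2c$ for all $m$.*

*Proof.* (a) The inward normal of $R_\ell(u)$ on its face with $R_m(u)$ points along $\gamma_\ell-\gamma_m$. Applying the divergence theorem for almost every $u$ gives

$$
\mathbb E[\psi\, I(S\in A,C=\ell)]=\sum_{k\ne\ell}\mathbb E[I(S(\ell)\in A)\,a_{\ell k}(U)]\,(\gamma_\ell-\gamma_k). \tag{2}
$$

This identity does not use linear independence. It shows that $r$ lies in the span of the $\gamma_\ell$.

Choose $v_m$ with $v_m'\gamma_k=I(k=m)$ for $k,m\ge1$, and set $v_0=-\sum_{m\ge1}v_m$. Then $v_m'(\gamma_\ell-\gamma_k)=I(\ell=m)-I(k=m)$ for all indices, including $0$. For $m\ne\ell$, multiplying (2) by $v_m'$ leaves $-\mathbb E[I(S(\ell)\in A)a_{\ell m}(U)]$. This is negative whenever the event on the left of (2) has positive probability. A common rescaling of the $v_m$ gives a frame.

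(b) Adding a constant to all utilities leaves $q_\ell$ unchanged, so its partial derivatives sum to zero. Up to a constant, the linear term in the expansion of $q_\ell(\mu(Z)\mid s)$ about $\nu^*$ is therefore $\sum_{k\ne\ell}\partial_kq_\ell\,(\mu_k(Z)-\mu_\ell(Z))$. For $m\ne\ell$, Taylor's theorem gives

$$
\mathbb E[w_m\,q_\ell(\mu(Z)\mid s)]\le\partial_mq_\ell(\nu^*\mid s)+\tfrac B2\,\mathbb E[|w_m|\,\|\mu(Z)-\nu^*\|_2^2]<0.
$$

Divide by $\Pr(C=\ell\mid S(\ell)=s)$ and rescale the $w_m$. ∎

Part (b) allows nonlinear utilities and discrete instruments, including one instrument with $L+1$ values. Its last inequality holds when utility shifts are small, because multiplying $\mu-\nu^*$ by $t$ multiplies the left side by $t$. Some positive strength is guaranteed in (b). The same is true in (a) if the conditional means of the $a_{\ell m}$ are bounded away from zero.

## 3 Recovering the Component Treatments

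### 3.1 Identification of Components

Two lemmas carry the argument. The first is a quantitative form of a classical fact about matrices with negative off-diagonal entries and zero column sums. Berry, Gandhi and Haile (2013) use related reasoning to invert demand systems.

**Lemma 1.** *Given a frame of order $M$, let $v_m'r_\ell\le-\kappa<0$ for all $m\ne\ell$. If the entries of $x\in\mathbb R^{M+1}$ are neither all strictly positive nor all strictly negative, then $\|\sum_\ell x_\ell r_\ell\|_\infty\ge\kappa\|x\|_1$.*

*Proof.* Assume $x\ne0$. After changing the sign of $x$ if needed, $H=\{\ell:x_\ell>0\}$ and its complement are nonempty. Put $w=\sum_{m\in H}v_m=-\sum_{m\notin H}v_m$ and $s=\min(|H|,|H^c|)$. The two expressions for $w$ show that $\|w\|_1\le s$, that $w'r_\ell\ge\kappa s$ on $H$, and that $w'r_\ell\le-\kappa s$ off $H$. Hence

$$
s\Big\|\sum_\ell x_\ell r_\ell\Big\|_\infty\ge w'\sum_\ell x_\ell r_\ell\ge\kappa s\|x\|_1. \qquad∎
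$$

The second lemma says that two frames cannot sort the same vectors differently.

**Lemma 2.** *In a table with rows $0,\dots,M$ and columns $0,\dots,L$, mark at least one cell in every row and every column. Attach to the marked cells vectors from a common subspace of dimension $L$. Suppose each vector's row is its class for a frame of order $M$, and its column is its class for a frame of order $L$. Then $M\le L$. If $M=L$, every row and every column has exactly one marked cell.*

*Proof.* Select one marked cell from each row. By Lemma 1, every nontrivial linear relation among the selected vectors has coefficients of one strict sign. Any $M$ of them are therefore independent, so $M\le L$.

If $M=L$, the $L+1$ selected vectors are dependent, so a strictly positive combination of them is zero. If the selection missed column $m$, element $m$ of the column frame would be negative on all of them, a contradiction. Every selection therefore uses each column exactly once.

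Two marked cells in different rows belong to some selection, so they lie in different columns. Each column thus has exactly one marked cell. There are $L+1$ marked cells in total, and hence one per row. ∎

Outcomes must carry some information about components. The simplest requirement is the following.

**Condition 3 (Separation).** *$C=f(W)$ almost surely for some unknown measurable function $f$.*

The regions defined by $f$ may be disconnected and interlaced. Outcomes can differ far more within a component than between components. Separation is an idealization of having many outcomes, and I relax it in two ways. Section 3.2 allows errors. The next condition allows substantial overlap, using a measurement structure like those of Hu and Schennach (2008) and Allman, Matias and Rhodes (2009).

**Condition 4 (Three Measurements).** *There are known subvectors $W^1,W^2,W^3$ of $W$, with $D$ included in $W^3$, such that:*

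*(i) $W^1,W^2,W^3$ and $Z$ are mutually independent given $(S,C)$;*

*(ii) for $j=1,2$ and each $\ell$, some unknown square-integrable $h^j_\ell=h^j_\ell(W^j)$ satisfies $\mathbb E[h^j_\ell\mid S,C]=I(C=\ell)$;*

*(iii) any integrable $e(S,C)$ with $\mathbb E[e\mid W^3]=0$ is zero almost surely.*

With finitely many ability types $S$, parts (ii) and (iii) hold if each block's distributions are linearly independent across values of $(S,C)$. Mixture methods then recover the pairs $(S,C)$ as unnamed groups, but do not say which groups share a component. Condition 3 is the special case $S=W^1=W^2=W^3=W$.

**Theorem 1.** *Among models satisfying Conditions 2 and 4, the number $L$ and the joint distribution of $(C,Z,W^j)$ for each $j$ are identified, up to a common relabeling of components $1,\dots,L$. Among models satisfying Conditions 2 and 3, $L$ and the rule $f$ are identified up to such a relabeling and null sets.*

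*Proof.* It suffices to treat Condition 4. Take two models with the same distribution of $(W,Z)$, and mark the second with tildes. In the second model, the three variables

$$
\tilde h^1_k(1-\tilde h^2_k),\qquad \tilde h^2_k(1-\tilde h^1_k),\qquad 1-\sum_k\tilde h^1_k
$$

have mean zero given $W^3$. This is a statement about observables, so it also holds in the first model.

In the first model, define $e^j_k=\mathbb E[\tilde h^j_k\mid S,C]$. Parts (i) and (iii) give

$$
e^1_k(1-e^2_k)=e^2_k(1-e^1_k)=0,\qquad\sum_ke^1_k=1.
$$

Thus $e^1_k=e^2_k=:e_k$, and the $e_k$ are the indicators of a partition of the values of $(S,C)$.

Define $p_{k\ell}=\mathbb E[h^1_\ell\tilde h^2_k]$ and $g_{k\ell}=\mathbb E[\psi\, h^1_\ell\tilde h^2_k]$. These are the same in both models. In the first,

$$
p_{k\ell}=\Pr(C=\ell,e_k=1),\qquad g_{k\ell}=\mathbb E[r\,I(C=\ell,e_k=1)].
$$

Mark the cells with $p_{k\ell}>0$. Every column has a marked cell. Each marked $g_{k\ell}$ lies in the first model's subspace and has class $\ell$ for its frame. By symmetry, every row has a marked cell, and each marked $g_{k\ell}$ lies in the second model's subspace and has class $k$ for its frame.

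Applying Lemma 2 in both directions gives $\tilde L=L$ and a permutation $\sigma$ with $e_{\sigma(\ell)}=I(C=\ell)$. For any bounded function $\phi$ of $(Z,W^2,W^3)$,

$$
\mathbb E[\phi\,I(\tilde C=\sigma(\ell))]=\mathbb E[\phi\,\tilde h^1_{\sigma(\ell)}]=\mathbb E[\phi\,I(C=\ell)].
$$

Using $\tilde h^2$ gives the same equality for functions of $(Z,W^1,W^3)$. Taking $\phi=1-D$ shows that $\sigma(0)=0$. ∎

Under Condition 1, the theorem identifies each component propensity $P_\ell(z)=\Pr(C(z)=\ell)$. It therefore identifies the component weights in Harris's decomposition of the IV estimand. His condition that these weights are nonnegative can be checked for each instrument.

### 3.2 Estimation

I now drop Conditions 3 and 4. For each $M\le K$, let $\mathcal F_M$ be a countable class of rules mapping $W$ into $\{0,\dots,M\}$, and let $\mathcal F$ be their union. Let $G(n)$ be the largest number of ways in which $\mathcal F$ can label $n$ points. Define

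$$
\operatorname{err}(f)=\min_\sigma\Pr(\sigma(f(W))\ne C),
$$

where $\sigma$ ranges over permutations of the labels.

Small errors are natural with many outcomes. Suppose $Y(\ell)=y_\ell(T)+\xi(\ell)$ for latent ability $T$. Let the profiles $y_\ell(t)$ lie in a subspace of dimension $R$, let profiles of different states be at least $\Delta$ apart, and let $\mathbb E[\xi(\ell)\xi(\ell)']\preceq I_J$. Choosing the state with the nearest set of profiles errs only if the projection of the noise onto the subspace has length at least $\Delta/2$. By Markov's inequality, this has probability at most $4(L+1)R/\Delta^2$. The bound is of order $1/J$ when $\Delta^2$ grows in proportion to $J$. The difficulty is to find a good rule without labels.

Let $P_n$ denote the average over an i.i.d. sample of size $n$, and $P$ the population mean. The researcher supplies a lower bound $\kappa$ on strength and a lower bound $p>0$ on the state probabilities.

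A *candidate of order $M$* is a frame $v$ of order $M$ together with a rule $f\in\mathcal F_M$ that satisfies $P_n(f=\ell)\ge p/2$ for all $\ell\le M$. Its criterion value is

$$
Q(f,v)=\max_{f'\in\mathcal F}\ \max_{k,\ \ell\ne m}\ P_n\big[(v_m'\psi+\kappa/2)\,I(f=\ell,\ f'=k)\big].
$$

This is the worst violation of net substitution within any subgroup that a rival rule can define.

Set $s_0=\kappa p/(40(K+1))$. Let $\hat L$ be the largest order of a candidate with $Q\le s_0$. Let $\hat f$ be the rule in a candidate of that order which minimizes $Q$. If no candidate qualifies, reject the specification.

**Theorem 2.** *Let Condition 2 hold with $S=W$ and strength $\kappa$, and let every state have probability at least $p$. Let some $f^*\in\mathcal F_L$ have error $\varepsilon$. For $\delta\in(0,1)$, put*

$$
\rho=\frac{2\log G(2n)+\log\big(48n(K+1)^3/\delta\big)}{n},
$$

*and suppose that $2\varepsilon+48\rho/\kappa\le s_0$. Then, with probability at least $1-\delta$, the specification is not rejected, $\hat L=L$, and*

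$$
\operatorname{err}(\hat f)\le L(L+1)\Big(\frac{9\varepsilon}{\kappa}+\frac{384\rho}{\kappa^2}\Big). \tag{3}
$$

The estimator uses no knowledge of $L$, $\varepsilon$ or the true frame. The number of outcomes enters only through $\varepsilon$ and $G$.

*Proof.* Write $b=48\rho/\kappa$, and note that $2\varepsilon+b\le s_0\le p/80$. Relabel states so that $\Pr(f^*\ne C)=\varepsilon$.

*Step 1: sampling error.* I use the Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets picks out at most $N$ subsets of any $2n$ points and $\rho\ge\log(8N/\delta)/n$. Then, with probability at least $1-\delta$, every set $B$ in the class satisfies

$$
PB-P_nB\le2\sqrt{\rho PB},\qquad P_nB-PB\le2\sqrt{\rho P_nB}.
$$

The second inequality implies $\sqrt{P_nB}\le\sqrt{PB}+2\sqrt\rho$. Hence $|P_nB-PB|\le2\sqrt{\rho PB}+4\rho$.

Apply this to the sets $A=\{f=\ell,f'=k\}$ and their intersections with $\{\psi_j>t\}$ or $\{\psi_j<-t\}$. We may take $N=6n(K+1)^3G(2n)^2$. Now use

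$$
\psi_j=\int_0^1[I(\psi_j>t)-I(\psi_j<-t)]\,dt.
$$

For all such $A$, all $\|v\|_1\le1$ and all $c\in[0,1]$, we obtain

$$
\big|(P_n-P)[(v'\psi+c)I_A]\big|\le6\sqrt{\rho PA}+12\rho\le\tfrac\kappa4PA+b. \tag{4}
$$

The rest of the proof takes place on this event.

*Step 2: the rule $f^*$ qualifies.* Let $v^*$ be the true frame, let $A\subseteq\{f^*=k\}$ be an event determined by $W$, and let $m\ne k$. The variable $v_m^{*\prime}\psi+\kappa$ has nonpositive conditional mean on $A\cap\{C=k\}$. On the rest of $A$, which has probability at most $\varepsilon$, it is at most $2$. Therefore

$$
P[v_m^{*\prime}\psi\, I_A]\le2\varepsilon-\kappa PA. \tag{5}
$$

Together, (4) and (5) give $Q(f^*,v^*)\le2\varepsilon+b\le s_0$. Also, (4) with $v=0$ and $c=1$ gives $P_n(f^*=k)\ge\frac34(p-\varepsilon)-b\ge p/2$. Thus $(f^*,v^*)$ is a qualifying candidate, and $\hat L\ge L$.

*Step 3: comparison with any other candidate.* Take a candidate $(f,v)$ of order $M$ with $Q(f,v)\le s$, where $2\varepsilon+b\le s\le s_0$. Form the table of events $A_{\ell k}=\{f=\ell,f^*=k\}$, with vectors $g_{\ell k}=P[\psi I_{A_{\ell k}}]$. These vectors lie in the subspace of Condition 2. By (4) and (5),

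$$
v_m'g_{\ell k}\le s+b-\tfrac\kappa4PA_{\ell k}\quad(m\ne\ell),\qquad
v_m^{*\prime}g_{\ell k}\le2\varepsilon-\kappa PA_{\ell k}\quad(m\ne k).
$$

Mark the cells whose probability exceeds $h=4(s+b)/\kappa$. Both right-hand sides are negative for marked cells.

We have $h\le p/(5(K+1))$. By (4), each row has probability at least $\frac45(p/2-b)>p/5$. Each column has probability at least $p-\varepsilon>p/5$. Rows and columns contain at most $K+1$ cells, so each contains a marked cell.

Lemma 2 now applies. With $s=s_0$, it gives $M\le L$, and hence $\hat L=L$. The minimizing candidate has $Q\le2\varepsilon+b$ by Step 2, so we may take $s=2\varepsilon+b$ for it. Its marked cells define a permutation, and each of the other $L(L+1)$ cells has probability at most $8(\varepsilon+b)/\kappa$. Thus

$$
\operatorname{err}(\hat f)\le\varepsilon+8L(L+1)(\varepsilon+b)/\kappa,
$$

which implies (3). ∎

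### 3.3 Limits on Accuracy

Neither power of $\kappa$ in (3) can be improved.

**Theorem 3.** *Let $K=L=2$ and $0<\kappa\le1/8$. The following families of models satisfy Conditions 1 and 2 with strength $\kappa$ and state probabilities of at least $2/9$.*

*(a) For $0<\varepsilon\le\kappa/2$, there are two observationally equivalent models, each admitting a rule with error $\varepsilon$, such that every estimator has expected error at least $\varepsilon/(12\kappa)$ in one of them.*

*(b) For integers $1\le d\le n\kappa^2$, there are $2^d$ models, each admitting a rule with no error, such that every estimator has expected error at least $d/(1536n\kappa^2)$ in one of them.*

*Proof.* Let $Z$ be uniform on $\{0,1,2\}$, and put $w_m=(3I(Z=m)-1)/2$ and $\psi=(w_1,w_2)'$. Use the frame with $v_m'\psi=w_m/2$. With $\eta=2\kappa$, strength $\kappa$ means

$$
\Pr(Z=m\mid W,C)\le(1-2\eta)/3\quad\text{whenever }C\ne m. \tag{6}
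$$

Call a type *regular* if it chooses $C=z$ with probability $(1+4\eta)/3$ and each other state with probability $(1-2\eta)/3$. All models contain a regular reference type of mass $1-\alpha\ge2/3$, with outcomes $Y(\ell)=\ell$. Types and choice randomizations are independent of $Z$.

Given any rule, at most one relabeling classifies all three reference outcomes correctly. Every other relabeling has error at least $(1-\alpha)/3\ge2\alpha/3$.

(a) The remaining type has $Y(0)=3$ and $Y(1)=Y(2)=4$. Put $\beta=3\eta/(1+4\eta)$. Its choice probabilities at $z=0,1,2$ are

$$
\begin{aligned}
C=0:&\quad\tfrac13(1+4\eta,\ 1-2\eta,\ 1-2\eta),\\
C=1:&\quad\tfrac23(1-\beta)(1-2\eta,\ 1+4\eta,\ 1-2\eta),\\
C=2:&\quad\tfrac23\beta(1-2\eta,\ 0,\ 2+2\eta).
\end{aligned}
$$

These satisfy (6). The last two rows sum to $\frac23(1-2\eta,1+\eta,1+\eta)$. Interchanging $1$ and $2$ in both $C$ and $z$, for this type only, therefore gives an observationally equivalent model.

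Choose $\alpha=3\varepsilon/(2\beta)\le1/4$. In each model, assigning $Y=4$ to its more common component gives error $\varepsilon$. That component differs between the models. Every rule thus has error at least $\frac23\alpha(1-\beta)\ge\varepsilon/(6\kappa)$ in one of them. Averaging over the two models proves (a).

(b) I use Assouad's hypercube argument. Split the mass $\alpha=d/(128n\kappa^2)$ equally among $d$ regular types. All outcome values are distinct across types and states. For type $t$, one bit determines whether $(Y(1),Y(2))$ equals $(y_t,y_t')$ or $(y_t',y_t)$.

Changing one bit gives a Kullback–Leibler divergence between samples of

$$
n\cdot\frac\alpha d\cdot\frac23\cdot2\eta\log\frac{1+4\eta}{1-2\eta}\le\frac{64n\alpha\kappa^2}{d}=\frac12.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Under uniformly drawn bits, any guess of a given bit is therefore wrong with probability at least $1/4$.

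Given an estimated rule, align it with the reference type if possible, and guess bit $t$ according to whether $y_t$ receives label $1$. If alignment is impossible, guess arbitrarily. In either case, the rule's error is at least $\alpha/(3d)$ times the number of wrong guesses. Its average expected error is at least $\alpha/12$. ∎

In (b), the perfect rules form a class with $\log G\le d\log2$. The sampling term in (3) is thus of the right order, apart from the term $\log(n/\delta)$ in $\rho$. I do not claim that the dependence on $L$ is sharp.

## 4 Component Treatment Effects

Under Conditions 2 and 3, anything identified with observed components remains identified when they are unobserved.

For example, suppose the $\gamma_\ell$ in Proposition 2(a) are known and outcomes are integrable. Let $w_m=v_m'\psi$ and $D_\ell=I(C=\ell)$. Equation (2) and the symmetry $a_{\ell m}=a_{m\ell}$ give

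$$
\frac{\mathbb E[Y(w_mD_\ell-w_\ell D_m)]}{\mathbb E[w_mD_\ell]}=\frac{\mathbb E[a_{\ell m}(U)(Y(\ell)-Y(m))]}{\mathbb E[a_{\ell m}(U)]}.
$$

These are margin-specific effects of the kind studied by Mountjoy (2022). They require no further restriction on selection on gains.

Population effects can be identified without knowing the choice model under the assumption of Chernozhukov and Hansen (2005). Let $V$ be one coordinate of $Y$, and let $F_\ell$ be the distribution function of $V(\ell)$. Under Condition 4, $V$ must belong to one of the three blocks.

**Condition 5 (Rank Similarity and Overlap).** *Each $F_\ell$ is continuous. Conditional on $C(\cdot)$, the ranks $F_\ell(V(\ell))$ have the same distribution for all $\ell$. For some $c_0>0$, $\Pr(C=\ell\mid V(\ell))\ge c_0$ for all $\ell$.*

For a random label $B\in\{0,\dots,L\}$, a vector $q\in\mathbb R^{L+1}$ and $\tau\in(0,1)$, define

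$$
\Lambda_B(q,\tau)=\mathbb E\big[(1,\psi')'\,(I(V\le q_B)-\tau)\big].
$$

**Theorem 4.** *If Conditions 1 and 5 hold and Condition 2 holds with strength $\kappa$, then $\Lambda_C(\cdot,\tau)$ vanishes at the true $\tau$-quantiles, and for every $q$,*

$$
\sum_{\ell=0}^L|F_\ell(q_\ell)-\tau|\le\frac{\|\Lambda_C(q,\tau)\|_\infty}{\kappa c_0}. \tag{7}
$$

*If Condition 3 or 4 also holds, every $F_\ell$ is identified from $(W,Z)$, up to relabeling of the treated components.*

*Proof.* Let $F_\ell(q^*_\ell)=\tau$ for all $\ell$. By Conditions 1 and 5,

$$
\Pr(V\le q^*_C\mid Z=z)=\sum_\ell\mathbb E\big[D_\ell(z)\,I(F_0(V(0))\le\tau)\big]=\tau.
$$

Hence $\Lambda_C(q^*,\tau)=0$.

Let $A_\ell$ be the event that $C=\ell$ and $V$ lies between $q_\ell$ and $q^*_\ell$. Put $x_\ell=\operatorname{sign}(q_\ell-q_\ell^*)\Pr(A_\ell)$ and $r_\ell=\mathbb E[\psi\mid A_\ell]$. If $A_\ell$ is null, use $r_\ell=\mathbb E[\psi\mid C=\ell]$. Each $r_\ell$ is an average of response vectors in state $\ell$, where for latent $S$ we use Condition 4(i). Thus $v_m'r_\ell\le-\kappa$ for $m\ne\ell$, and

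$$
\Lambda_C(q,\tau)=\sum_\ell x_\ell\,(1,r_\ell')'.
$$

If the $x_\ell$ have one strict sign, the first coordinate has absolute value $\|x\|_1$. Otherwise Lemma 1 applies to the remaining coordinates. In both cases $\|\Lambda_C(q,\tau)\|_\infty\ge\kappa\|x\|_1$. Overlap gives $|x_\ell|\ge c_0|F_\ell(q_\ell)-\tau|$, which proves (7).

The zeros of $\Lambda_C(\cdot,\tau)$ are therefore exactly the vectors of $\tau$-quantiles, and Theorem 1 identifies $\Lambda_C$. ∎

For observed treatments, Fusejima (2022) derives identification from monotonicity inequalities for specified pairs of instrument values. Here both the treatments and the relevant contrasts are unknown.

Inequality (7) also transfers Theorem 2 to effects. After relabeling, $\|\Lambda_{\hat f}-\Lambda_C\|_\infty\le\operatorname{err}(\hat f)$. On a second sample, let $\hat q(\tau)$ minimize the sup norm of the sample analogue of $\Lambda_{\hat f}$. Let $\zeta$ be the largest error of that analogue over $(q,\tau)$, which is $O_p(n^{-1/2})$ for fixed $K$ and $L$. Comparing $\hat q$ with $q^*$ gives

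$$
\sup_\tau\sum_\ell|F_\ell(\hat q_\ell(\tau))-\tau|\le\frac{2(\operatorname{err}(\hat f)+\zeta)}{\kappa c_0}.
$$

If ranks are equal across states, then $V(\ell)=F_\ell^{-1}(F_C(V))$ almost surely. In that case the conditions of Theorem 4 also identify

$$
\Pr\big(V(C)<V(0)<\max_\ell V(\ell)\ \big|\ D=1\big).
$$

This is the share of students who lose from the college they chose but would have gained from another version. It measures the possibility that Harris raises in his conclusion.

## 5 More Components than Instruments

Condition 2 requires $L\le K$. Known utility coefficients allow many more components to be sorted.

Consider the continuous case of Section 2.3 with bounded $Z$. Fix known, distinct vectors $\gamma_0=0,\gamma_1,\dots,\gamma_L$ that span $\mathbb R^K$. Let $\mathcal M(\gamma)$ be the class of models (1) with these coefficients that have active margins and satisfy Conditions 1 and 3. Components $\ell$ and $m$ are *antipodal* if some $v\ne0$ satisfies

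$$
v'\gamma_m\le v'\gamma_k\le v'\gamma_\ell\qquad\text{for all }k=0,\dots,L.
$$

That is, some change in the instruments favors $\ell$ most and $m$ least, with ties allowed.

**Theorem 5.** *The rule $f$ is identified at every model in $\mathcal M(\gamma)$ if and only if every pair of treated components is antipodal. This requires $L\le2^K$, and $L=2^K$ is attainable.*

*Proof.* Let $\mathcal K_\ell$ be the set of strictly positive combinations of all the vectors $\gamma_\ell-\gamma_k$, $k\ne\ell$. It is an open convex cone because these vectors span $\mathbb R^K$. By (2) and Condition 3, $\mathbb E[\psi\mid W]\in\mathcal K_C$ almost surely.

If $\ell$ and $m$ are antipodal, the associated $v$ is positive on $\mathcal K_\ell$ and negative on $\mathcal K_m$. If all treated pairs are antipodal, their cones are disjoint, and $\mathbb E[\psi\mid W]$ determines each treated individual's component.

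Conversely, a hyperplane separating $\mathcal K_\ell$ from $\mathcal K_m$ makes the pair antipodal. For a pair that is not antipodal, there is therefore a vector

$$
g=\sum_{k\ne\ell}c_k(\gamma_\ell-\gamma_k)=\sum_{k\ne m}c_k'(\gamma_m-\gamma_k),\qquad c_k,c_k'>0.
$$

Choose $N$ larger than every $|(\gamma_j-\gamma_k)'z|$ on the support of $Z$. Let $H_{jk}$ be a taste distribution with a density under which $j$ and $k$ beat all other options throughout that support, and $U_j-U_k$ is uniform on $[-N,N]$. Under $H_{jk}$, the margin between $j$ and $k$ is active, and $j$ is chosen with probability $\frac12+(\gamma_j-\gamma_k)'z/(2N)$. Let $H_j$ be a distribution with a density under which $j$ is always chosen.

For small $t>0$, give type A the mixture with weight $tc_k$ on each $H_{\ell k}$, weight $t$ on each $H_{jk}$ not involving $\ell$, weight $(1-t\sum_kc_k)/2$ on $H_\ell$, and the remainder on $H_0$. Type A then chooses $\ell$ with probability

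$$
\tfrac12+t\,g'z/(2N).
$$

Construct type B in the same way from $m$ and $c'$. It chooses $m$ with exactly this probability at every $z$.

Make the types equally likely, and give each pair of type and state a different constant outcome. This model belongs to $\mathcal M(\gamma)$. Exchanging the outcome values of $(\mathrm A,\ell)$ and $(\mathrm B,m)$ gives another model in the class, with the same observables and a different rule.

Danzer and Grünbaum (1962) prove that a set in $\mathbb R^K$ has at most $2^K$ points if every two of its points lie on distinct parallel supporting hyperplanes. Pairwise antipodality gives this property to $\{\gamma_1,\dots,\gamma_L\}$. The hyperplanes are distinct because $\gamma_0=0$ and the coefficients span $\mathbb R^K$. The vertices of $[-1,1]^K$ attain the bound: for two vertices, take $v$ along a coordinate in which they differ. ∎

This theorem identifies assignments and component propensities. Identifying effects with $L>K$ would require further assumptions.

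## 6 Conclusion

Switching between versions complicates the interpretation of IV estimands, but it also carries information about the versions. Under net substitution and sufficiently informative outcomes, this information distinguishes kinds of treatment from kinds of people. It does so without a designated valid instrument, constant effects, or a known number of components.

The results have limits. The informativeness of outcomes is a maintained assumption, and Theorem 3(a) shows that exact identification can fail without it. The estimator needs lower bounds on strength and state probabilities, and I have not shown that it can be computed efficiently for large rule classes. Population effects need an assumption such as rank similarity, as they would if the versions were observed.

## References

Allman, E., C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

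Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Danzer, L. and B. Grünbaum (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Mathematische Zeitschrift* 79.

Fusejima, K. (2022). Identification of multi-valued treatment effects with unobserved heterogeneity. arXiv:2010.04385.

Harris, C. (2022). Interpreting instrumental variable estimands with unobserved treatment heterogeneity: The effects of college education. arXiv:2211.13132.

Heiler, P. and M. Knaus (2021). Effect or treatment heterogeneity? Policy evaluation with aggregated and disaggregated treatments. arXiv:2110.01427.

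Henry, M., Y. Kitamura and B. Salanié (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Lee, S. and B. Salanié (2018). Identifying effects of multivalued treatments. *Econometrica* 86.

Mountjoy, J. (2022). Community colleges and upward mobility. *American Economic Review* 112.

Roberts, M., P. Mani, S. Garg and Z. Lipton (2022). Unsupervised learning under latent label shift. *NeurIPS*; arXiv:2207.13179.

Stoker, T. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.

Tsao, D., K. Muandet, F. Eberhardt and E. Perković (2026). Lost in aggregation: The causal interpretation of the instrumental variable estimand. arXiv:2601.12120.

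Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9.

Zhou, Y. and E. Tchetgen Tchetgen (2026). Causal inference with a hidden treatment. arXiv:2405.09080.

## Appendix A: Sorting Example

Consider two equally common student types, A and B, two versions of college, and $\psi=Z$ uniform on $\{-1,1\}^2$. Each pair of type and state produces its own outcome profile. A type chooses a state with probability $\frac13+g'z/100$, where $g$ is given below and is proportional to the profile's response vector.

| | No college | Version 1 | Version 2 |
|---|---|---|---|
| Type A | $(-7,-5)$ | $(8,0)$ | $(-1,5)$ |
| Type B | $(-5,-7)$ | $(9,-5)$ | $(-4,12)$ |

Condition 2 holds with $v_0=(-2,-2)/4$, $v_1=(3,-1)/4$ and $v_2=(-1,3)/4$. Each instrument puts weight $17/12$ on one version and $-5/12$ on the other. Neither satisfies Harris's condition for a positively weighted estimand.

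The researcher sees the six vectors but not the layout of the table. The relation

$$
12(-7,-5)+13(8,0)+5(-4,12)=0
$$

shows that the profiles with vectors $(8,0)$ and $(-4,12)$ received different versions. No strictly positive combination of $(-7,-5)$, $(8,0)$ and $(9,-5)$ is zero, since its second coordinate is negative. The treated profiles with vectors $(8,0)$ and $(9,-5)$ therefore received the same version, and the gap between their outcomes reflects a difference between students.
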